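# Minimax Dynamic Regret under Joint Path and Functional Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-stationary Online Convex Optimization with full information under two simultaneous budgets: the comparators have path variation at most $V$, and the losses have functional variation at most $C$. For strongly convex losses, Baby, Hasson and Wang (2021) observed that Strongly Adaptive (SA) methods guarantee dynamic regret $\tilde O(1+\min\{\sqrt{TV},\sqrt{TC}\})$. We determine how far this joint guarantee can be improved. For Lipschitz strongly convex losses in dimension $d$ and $V\le T$, the minimax dynamic regret is
$$\tilde\Theta\big(1+\min\{C,\ d^{1/4}\sqrt{CV},\ T^{1/3}V^{2/3}\}\big).$$
The middle term is new, and it can be polynomially smaller than the optimal rate under either budget alone.

When the horizon is unrestricted, we find the value up to absolute constants: for $C\ge1$ it is $\min\{C,\ \log(1+\tau)+\sqrt{\tau V}\}$ with $\tau=\sqrt d\,C$. We also settle the exp-concave and convex cases. The upper bounds use an optimistic Steiner point of a work function. The lower bounds hide a linear game inside losses that are uniformly close to a fixed function.

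## 1 Introduction

In Online Convex Optimization (OCO), a learner picks a point $x_t$ from a convex set $\mathcal D\subset\mathbb R^d$ in each of $T$ rounds and is then shown a convex loss $f_t$. In a changing environment, the learner is judged by its *dynamic regret* (Zinkevich, 2003),
$$R_T(z_1,\dots,z_T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(z_t)\big),$$
against arbitrary comparators $z_t\in\mathcal D$. Two quantities are commonly used to measure the change, the *path variation* and the *functional variation*:
$$V_T=\sum_{t=2}^T\|z_t-z_{t-1}\|,\qquad C_T=\sum_{t=2}^T\sup_{x\in\mathcal D}|f_t(x)-f_{t-1}(x)|.$$

An algorithm is Strongly Adaptive if its static regret is near optimal on every time interval (Daniely et al., 2015). For strongly convex losses, such algorithms have dynamic regret $\tilde O(1+\sqrt{TC_T})$ (Zhang et al., 2018b). Here and below, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(2T)$. Baby, Hasson and Wang (2021) proved that they also have dynamic regret $\tilde O(1+\sqrt{TV_T})$, and proposed SA methods as a way to control both variations at once.

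Each budget is now understood in isolation. The optimal rate in $V_T$ is $\tilde\Theta(1+T^{1/3}V_T^{2/3})$, and playing a minimizer of the previous loss gives $O(1+C_T)$. This leaves open whether the smaller of these two rates is the best possible joint guarantee.

We show that in general it is not, and we find the best possible guarantee. It is governed by an *effective horizon*
$$\tau=\sqrt d\,C .$$
Suppose that $V_T\le V$ and $C_T\le C$ with $C\ge1$, and that the number of rounds is unrestricted. Then the minimax regret for Lipschitz losses is as follows, up to absolute constants.

| Losses | Minimax dynamic regret |
|---|---|
| strongly convex | $\min\{C,\ \log(1+\sqrt\tau)+\sqrt{\tau V}\}$ |
| exp-concave | $\min\{C,\ d\log(1+\sqrt\tau/d)+\sqrt{\tau V}\}$ |
| convex | $\min\{C,\ \sqrt\tau+\sqrt{\tau V}\}$ |

The first row has the shape of the bound $\sqrt{TV}\vee\log T$ of Baby, Hasson and Wang, with $\tau$ in place of $T$. In this form the square root is optimal. Curvature improves only the static term, and there is no rate of the form $\tau^{1/3}V^{2/3}$.

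Our contributions are the following.

- We give algorithms attaining the rates in the table (Theorem 3).
- We determine the minimax regret for every finite horizon, up to logarithmic factors. For curved losses, one SA algorithm attains it on every interval without knowing either budget (Theorems 7 and 8).
- We prove matching lower bounds for all $T,V,d$ and $C\ge1$, valid against randomized learners (Theorem 9).

As an example, take strongly convex losses with $d=1$, $V=1$ and $C=T^{1/3}$. The bound of Baby, Hasson and Wang is $\tilde O(T^{1/2})$, and both single-budget rates are $\tilde\Theta(T^{1/3})$. The minimax regret is $\Theta(T^{1/6})$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 proves the horizon-free upper bounds, and Section 5 treats finite horizons and adaptivity. The lower bounds are in Section 6. The lemmas are proved in Appendix A.

## 2 Related Work

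For convex losses, the optimal rate in the path variation is $\sqrt{T(1+V_T)}$ (Zinkevich, 2003; Zhang et al., 2018a). For curved losses, Baby and Wang (2021, 2022) obtained the rate $T^{1/3}V_T^{2/3}$ with dimension-dependent factors. Wang, Zhao and Zhou (2026) and Wang, Yang et al. (2026) removed the dimension for strongly convex losses. Li et al. (2026) showed that the right factor for exp-concave losses is $d^{1/3}$, with a lower bound for $T\gtrsim d^2$. These results do not use $C_T$.

The functional variation is due to Besbes et al. (2015), whose lower bounds concern noisy feedback. Jadbabaie et al. (2015) combine several measures of variation in one guarantee. Closest to our question are Campolongo and Orabona (2020, 2021). With full information and convex losses, they obtain static regret $O(1+\min\{C_T,\sqrt T\})$ and dynamic regret of order $1+\min\{C_T,\sqrt{T(1+V_T)}\}$. We show that such a minimum is optimal when $d\ge T$ and can be polynomially loose in lower dimension.

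For smooth losses, horizon-free bounds are available in terms of the variation of the gradients (Chiang et al., 2012; Zhao et al., 2020). We assume no smoothness, so small $C_T$ does not make the gradients vary slowly.

Our algorithm builds on convex body chasing (Bubeck et al., 2020; Argue et al., 2020; Sellke, 2020). The functional Steiner point of a work function is due to Sellke, as is the telescoping bound on its loss when $f_t$ is seen before playing. Lemma 4 is the functional form of the classical $O(\sqrt d)$ Lipschitz bound for the Steiner point (see Vitale, 1985). We use it to remove the lookahead, with $f_{t-1}$ as an optimistic guess in the sense of Rakhlin and Sridharan (2013). The method can also be read as an averaged perturbed leader (Kalai and Vempala, 2005).

The epochs in Section 4.1 follow a standard localization idea (Hazan and Kale, 2014). Our lower bound combines the usual blocks of random signs with maxima of coordinates, in the style of Nemirovski and Yudin (1983).

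## 3 Preliminaries

Let $\mathbb B(p,r)$ be the Euclidean ball with center $p$ and radius $r$, and let $\mathbb B=\mathbb B(0,1)$. Throughout, $\mathcal D\subseteq\mathbb B$ is compact and convex, and the losses are convex and $1$-Lipschitz on $\mathcal D$. The whole function $f_t$ is revealed after round $t$.

A loss $f$ is $H$-strongly convex if $f-\frac H2\|\cdot\|^2$ is convex. It is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave. To treat the three classes together, set
$$\kappa=1\ \text{(strongly convex)},\qquad \kappa=d\ \text{(exp-concave)},\qquad \kappa=\infty\ \text{(convex)}.$$
For $V\ge0$ and $C\ge1$, put $\tau=\sqrt d\,C$ and $S=\kappa\log(1+\sqrt\tau/\kappa)$, with $S=\sqrt\tau$ when $\kappa=\infty$. Note that $\log2\le S\le\sqrt\tau$. The two rates of this paper are
$$Q(V,C)=\min\{C,\ S+\sqrt{\tau V}\},$$
$$\Gamma_T(V,C)=\min\Big\{C,\ T,\ \sqrt{\tau(1+V)},\ \sqrt{T(1+V)},\ \kappa+\sqrt{\tau V},\ \kappa+(\kappa TV^2)^{1/3}\Big\}.$$

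**Definition 1.** Let $\mathcal D=\mathbb B$ and $H=\alpha=1/16$. For each class, $\mathcal R_T(V,C)$ is the infimum, over randomized learners, of the supremum of $\mathbb E\,R_T(z_1,\dots,z_T)$ over loss sequences in the class with $C_T\le C$ and comparators with $V_T\le V$.

Our upper bounds are deterministic and hold for every $\mathcal D$, $H$ and $\alpha$. Their constants depend only on $H$ or $\alpha$. We use the following known results.

**Proposition 2.**

(a) (Zinkevich, 2003.) For $G$-Lipschitz convex losses on a set of diameter at most $\Delta$, projected online gradient descent (OGD) with step size $\eta$ has dynamic regret $O\big((\Delta^2+\Delta V_T)/\eta+\eta G^2T\big)$.

(b) (Cesa-Bianchi and Lugosi, 2006; Hazan et al., 2007.) For $\alpha$-exp-concave losses, the exponentially weighted average of experts with prior $\pi$ has regret at most $\alpha^{-1}\log(1/\pi_i)$ against expert $i$ at all times. An $H$-strongly convex, $G$-Lipschitz loss is $H/G^2$-exp-concave.

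(c) (Hazan and Seshadhri, 2007.) Follow-the-Leading-History (FLH) starts a copy of a base learner in every round. For $\alpha$-exp-concave losses, its regret on any interval against the copy started at the beginning of that interval is $O(\alpha^{-1}\log(2T))$.

(d) (Wang, Zhao and Zhou, 2026, Theorem 3; Li et al., 2026, Corollary 4.2.) For strongly convex and for exp-concave losses, there are learners playing in $\mathcal D$ with dynamic regret $\tilde O\big(\kappa+(\kappa TV_T^2)^{1/3}\big)$.

Part (d) is stated for differentiable losses. To apply it here, take a subgradient $g_t$ of $f_t$ at $x_t$ with $\|g_t\|\le1$, and feed the learner
$$\langle g_t,x-x_t\rangle+\tfrac H2\|x-x_t\|^2\qquad\text{or}\qquad\langle g_t,x-x_t\rangle+\tfrac\gamma2\langle g_t,x-x_t\rangle^2,$$
where $\gamma=\frac12\min\{\alpha,\frac18\}$. These quadratics lie below $f_t(x)-f_t(x_t)$ (Hazan et al., 2007, Lemma 3). Their Lipschitz and curvature constants depend only on $H$ or $\alpha$. Parts (c) and (d) are used only in Section 5.

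## 4 Dynamic regret for strongly convex and exp-concave losses

**Theorem 3.** For each of the three classes and all $V\ge0$, $C\ge1$, there is a learner whose dynamic regret is $O(Q(V,C))$ for every $T$, whenever $V_T\le V$ and $C_T\le C$.

For a continuous $W:\mathcal D\to\mathbb R$, let
$$W^*(\xi)=\max_{x\in\mathcal D}\big(\langle\xi,x\rangle-W(x)\big).$$
This function is convex and Lipschitz, so it is differentiable almost everywhere. Wherever it is differentiable, the maximizer is unique and equals $\nabla W^*(\xi)$. Given $\lambda>0$, let $\xi$ be uniform on $\mathbb B(0,\lambda)$. The *Steiner point* of $W$ is
$$s(W)=\mathbb E\,\nabla W^*(\xi)\in\mathcal D.$$

> **Optimistic Steiner Point (OSP).** Inputs: $\lambda>0$ and a continuous convex $W_1:\mathcal D\to\mathbb R$. Set $f_0=0$. In round $t$:
>
> 1. Play $x_t=s(W_t+f_{t-1})$.
> 2. Receive $f_t$ and set $W_{t+1}(x)=\min_{y\in\mathcal D}\big(W_t(y)+f_t(y)+\lambda\|x-y\|\big)$.

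*Figure 1: The OSP algorithm.*

Two lemmas drive the analysis. The first says that uniformly close functions have close Steiner points, even when their gradients are far apart. The second turns this into a regret bound in which $T$ does not appear.

**Lemma 4.** For continuous $W,W'$ on $\mathcal D$,
$$\|s(W)-s(W')\|\le\frac{\sqrt d}{\lambda}\,\sup_{\mathcal D}|W-W'|.$$

**Lemma 5.** For every comparator sequence, OSP satisfies
$$R_T\le 2+W_1(z_1)+\mathbb E\,W_1^*(\xi)+\lambda V_T+\frac{\sqrt d\,C_T}{\lambda}.$$
If $W_1=0$ and $\mathcal D\subseteq\mathbb B(p,r)$, then $\mathbb E\,W_1^*(\xi)\le\lambda r$. If $W_1(x)=a\|x-p\|^2$ with $a>0$, then $\mathbb E\,W_1^*(\xi)\le\lambda^2/(4a)$.

**Proof of Theorem 3.** The learner knows $V$ and $C$, so it suffices to attain each of the two terms of $Q$ separately.

If $x_t$ minimizes $f_{t-1}$, then $f_t(x_t)-f_t(z_t)\le2\sup_{\mathcal D}|f_t-f_{t-1}|$. This greedy learner therefore has regret at most $2+2C$.

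OSP with $W_1=0$ and $\lambda=\sqrt{\tau/(1+V)}$ gives
$$R_T\le2+2\sqrt{\tau(1+V)}.\tag{1}$$
This is $O(S+\sqrt{\tau V})$ for convex losses, and for all three classes when $V\ge1$. The next two subsections treat curved losses with $V<1$.

### 4.1 Strongly convex losses

The learner first locates the comparator and then starts OSP near it. Set
$$r=\max\{V,1/\tau\},\qquad\lambda=\sqrt{\tau/r},\qquad J=\lceil\log_4(\lambda/r)\rceil.$$
Since $1/\tau\le r\le1$, we have $1\le\lambda/r\le\tau^2$, and so $0\le J\le1+\log_2\tau$.

*First phase.* There are epochs $j=0,\dots,J$. Epoch $j$ has $4^j$ rounds and a center $p_j\in\mathcal D$. The point $p_0$ is arbitrary, and $p_{j+1}$ is the average of the plays in epoch $j$. In this phase the learner works with the losses
$$\ell_t(x)=f_t(x)-\tfrac H4\|x-x_t\|^2,$$
which are $H/2$-strongly convex and $(1+H)$-Lipschitz.

In epoch $j$, expert $i\in\{0,\dots,j+1\}$ runs OGD on $\mathcal D\cap\mathbb B(p_j,2^{i-j})$ with step size $2^{i-2j}$. The learner combines these experts by Proposition 2(b), with $\pi_i\propto2^{-i}$.

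Let $\epsilon_j=\|p_j-z_1\|$, and take the least $i$ with $2^{i-j}\ge\min\{2,\epsilon_j+V\}$. The ball of this expert contains every $z_t$, and $2^i\le1+2^{j+1}(\epsilon_j+V)$. By Proposition 2(a,b), the regret for the losses $\ell_t$ on any initial part of the epoch is $O(2^i+2^jV)$. It is thus at most $K(1+2^j\epsilon_j+2^jV)$, where $K$ depends only on $H$.

Next,
$$f_t(x_t)-f_t(z_t)=\ell_t(x_t)-\ell_t(z_t)-\tfrac H4\|x_t-z_t\|^2.$$
Over a completed epoch, Jensen's inequality gives
$$\sum_t\|x_t-z_t\|^2\ge\sum_t\Big(\tfrac12\|x_t-z_1\|^2-V^2\Big)\ge4^j\Big(\tfrac12\epsilon_{j+1}^2-V^2\Big).$$
Write $u_j=2^j\epsilon_j$. The regret of a completed epoch $j$ for the losses $f_t$ is then at most
$$K(1+u_j+2^jV)+\tfrac H4\,4^jV^2-\tfrac H{32}u_{j+1}^2.$$
We sum over epochs, using $u_0\le2$, $Ku_j-\frac H{32}u_j^2\le8K^2/H$ and $2^JV\le1+4^JV^2$. The first phase has regret at most
$$O(J+1+4^JV^2)-\tfrac H8\,4^J\epsilon_{J+1}^2.\tag{2}$$
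If the game ends during this phase, the same bound holds without the last term.

*Second phase.* Run OSP on the remaining losses with the above $\lambda$ and
$$W_1(x)=\tfrac H{16}4^J\|x-p_{J+1}\|^2.$$
Every comparator point satisfies $W_1(z_t)\le\frac H84^J(\epsilon_{J+1}^2+V^2)$. The term in $\epsilon_{J+1}^2$ cancels against (2). By Lemma 5, the total regret is
$$O\big(J+1+4^JV^2+\lambda^24^{-J}+\lambda V+\tau/\lambda\big).$$
Each of the last four terms is at most $4\lambda r=4\sqrt{\tau r}\le4(1+\sqrt{\tau V})$. Since $J+1=O(S)$, the regret is $O(S+\sqrt{\tau V})$.

### 4.2 Exp-concave losses

If $\tau\le d^2$, then $S\ge\sqrt\tau\log2$ and (1) suffices.

Otherwise let $r=\max\{V,d^2/\tau\}<1$, and take an $r$-net of $\mathcal D$ consisting of at most $(3/r)^d$ points of $\mathcal D$. For each net point $p$, run OSP on $\mathcal D\cap\mathbb B(p,2r)$ with $W_1=0$ and $\lambda=\sqrt{\tau/r}$. Combine these experts with the uniform prior.

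Since $V\le r$, one of the balls contains the whole comparator sequence. Lemma 5 and Proposition 2(b) give
$$R_T\le\frac d\alpha\log\frac{3\tau}{d^2}+2+4\sqrt{\tau r}.$$
Here $\sqrt{\tau r}\le d+\sqrt{\tau V}$ and $S\ge d\log2$, so the regret is $O(S+\sqrt{\tau V})$. This completes the proof of Theorem 3. ∎

**Remark 6.** For a given $\xi$, the point $\nabla(W_t+f_{t-1})^*(\xi)$ is found by one convex program in $O(td)$ variables. The functions $W_t$ do not depend on the points that OSP plays. Averaging $T^2$ samples of $\xi$ per round therefore adds at most $1$ to its expected regret. The net in Section 4.2, which is needed only when $V<1$, has size exponential in $d$.

## 5 Extensions

### 5.1 Dynamic regret over a finite horizon

**Theorem 7.** For each class and all $T\ge1$, $V\ge0$, $C\ge1$, there is a learner with dynamic regret $\tilde O(\Gamma_T(V,C))$ whenever $V_T\le V$ and $C_T\le C$. For convex losses, the bound is $O(\Gamma_T(V,C))$.

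**Proof.** We attain each term of $\Gamma_T$ separately. The greedy learner gives $O(C)$, and any learner gives $2T$. The third term follows from (1), and the fourth from Proposition 2(a) with $\eta=\sqrt{(1+V)/T}$. This settles the convex case.

For curved losses, the sixth term is Proposition 2(d). If $V\le1/T$, the sixth term is at most $2\kappa$, so it also covers the fifth. If $V>1/T$, then
$$S\le\kappa\log\Big(\sqrt T\big(1+\sqrt{\tau V}/\kappa\big)\Big)\le\kappa\log T+\sqrt{\tau V},$$
and Theorem 3 gives the fifth term. ∎

### 5.2 A Strongly Adaptive method that is jointly optimal

For an interval $I$, let $V_I$ and $C_I$ denote the two variations within $I$.

**Theorem 8.** For strongly convex or exp-concave losses, there is a base learner, depending only on $T$, $\mathcal D$ and the curvature constant, with which FLH satisfies
$$\sum_{t\in I}\big(f_t(x_t)-f_t(z_t)\big)=\tilde O\big(\Gamma_{|I|}(V_I,\max\{C_I,1\})\big)$$
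for every interval $I\subseteq\{1,\dots,T\}$ and every comparator sequence.

**Proof.** Take one learner from Theorem 7 for each triple $(n,V,C)$ with
$$n\le T,\qquad V=2^i/T\in[1/T,4T],\qquad C=2^j\in[1,2T^3]\ \text{ or }\ C=\infty.$$
When $C=\infty$, the terms containing $C$ or $\tau$ are dropped. A learner plays arbitrarily after its horizon $n$. The base learner combines these experts with the uniform prior. By Proposition 2(b,c), FLH is within $O(\log(2T))$ on $I$ of every expert started at the beginning of $I$.

Choose $n=|I|$, and round $V_I\le2T$ and $\max\{C_I,1\}$ up to the grid. This changes $\Gamma_n$ by at most a constant factor, for three reasons:

- Doubling $V$ and $C$ at most doubles $\Gamma_n$.
- $\Gamma_n(1/T,C)\le\min\{C,n,\sqrt{2\tau},\sqrt{2n},2\kappa\}\le2\Gamma_n(0,C)$.
- If $C>T^3$ and $V\ge1/T$, every term containing $C$ or $\tau$ exceeds $n$. ∎

Taking $V_I=0$ shows that this algorithm is Strongly Adaptive.

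## 6 A lower bound under joint budgets

**Theorem 9.** For each class and all $d\ge1$, $V\ge0$, $C\ge1$:

(a) $\mathcal R_T(V,C)\ge\Gamma_T(V,C)/99$ for every $T\ge1$;

(b) $\sup_T\mathcal R_T(V,C)=\Omega(Q(V,C))$, with an absolute constant.

A linear loss with a random sign spends a constant amount of functional variation per round, because it changes far away from the comparator. We keep the loss linear on a small cube and make it follow a fixed norm elsewhere. A cube of Euclidean radius $r$ has side $2r/\sqrt d$, which is the source of the factor $\sqrt d$ in $\tau$.

A *block* has a center $p\in\mathbb B$, a radius $r\in(0,1]$ and a length $L\in\{1,2,4,\dots\}$. Let $d_0$ be the largest power of two not exceeding $d$, and set
$$k=\min\{L,d_0\},\qquad c=r/\sqrt k,\qquad b=r\sqrt L.$$
During the block, the index $i_t$ cycles through $1,\dots,k$, and the $\sigma_t$ are fresh independent uniform signs. Define
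$$g_t(x)=\max\big\{\sigma_t(x-p)_{i_t},\ \|x-p\|_\infty-4c\big\},\qquad f_t=\tfrac12g_t+\tfrac1{32}q_t,$$
where
$$q_t(x)=\begin{cases}\|x-p\|^2&\text{(strongly convex)},\\ g_t(x)^2&\text{(exp-concave)},\\ 0&\text{(convex)}.\end{cases}$$

Let $\Sigma_i$ be the sum of the signs used with coordinate $i$. The *offset* $w$ of the block has $w_i=-c\,\mathrm{sign}(\Sigma_i)$ for $i\le k$ and $w_i=0$ otherwise, with $\mathrm{sign}(0)=1$. Thus $\|w\|=r$ and $\|w\|_\infty=c$.

The *padding loss* at $p$ is given by the same formulas with $c=0$. It does not depend on the signs, is nonnegative, and vanishes at $p$.

**Lemma 10.** Consider a block with $b\le\kappa$ whose center is determined by earlier signs.

1. Its losses, and all padding losses, belong to the class of Definition 1.
2. Every learner has nonnegative expected loss in each round of the block.
3. Let $z\in\mathbb B$ be any random point that always satisfies $\|z-p-w\|_\infty\le c/3$ and $\|z-p\|\le4r/3$. Its expected total loss on the block is at most $-b/9$.
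4. Suppose the block is followed by a block or padding loss with center $p$ or $p+w$ and parameter $c'\le c$. The functional variation of the block, including this transition, is always at most $9b\max\{1,\sqrt{L/d}\}$.

**Proof of Theorem 9.** In both constructions, the losses and comparators depend only on the signs, and both budgets hold for every outcome. It therefore suffices to bound the regret averaged over the signs. Unused rounds are filled with the padding loss at the last comparator point, and contribute nonnegative regret.

*Part (a).* Write $\Gamma=\Gamma_T(V,C)$. Let $v=\max\{1,V\}$ if $\Gamma\le2\kappa$, and $v=V$ otherwise. We claim that $v>0$ and
$$\Gamma^2\le4\tau v,\qquad\max\Big\{\frac{\Gamma^2}{v^2},\ \frac{\Gamma^2}{v},\ \frac{\Gamma^3}{\kappa v^2}\Big\}\le8T.\tag{3}$$

If $\Gamma\le2\kappa$, then $v\ge1$. The third and fourth terms of $\Gamma_T$ give $\Gamma^2\le2\tau v$ and $\Gamma^2\le2Tv$, and (3) follows.

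If $\Gamma>2\kappa$, the last two terms give $\Gamma^2\le4\tau v$ and $\Gamma^3\le8\kappa Tv^2$. Hence $v>0$ and $\Gamma^2\le4Tv^2$. This bounds $\Gamma^2/v$ when $v\le1$, while for $v>1$ the fourth term gives $\Gamma^2\le2Tv$. This proves (3).

Put $\rho=\Gamma/11$, and let $L\ge1$ be the least power of two with $L\ge(2\rho/v)^2$. Then either $L=1$ or $L<8\rho^2/v^2$. Set
$$N=\Big\lceil\max\Big\{\frac\rho{\sqrt L},\frac\rho\kappa\Big\}\Big\rceil,\qquad r=\frac{\rho}{N\sqrt L}.$$
Then $r\le1$ and $b=\rho/N\le\kappa$. Play $N$ blocks with center $0$, radius $r$ and length $L$. On each block, the comparator is the offset of that block. We check the three constraints.

- *Horizon.* If $L=1$, then $NL=\lceil\rho\rceil\le T$. Otherwise (3) gives
$$NL\le L+\rho\sqrt L+\frac{\rho L}\kappa\le\frac{8\rho^2}{v^2}+\frac{3\rho^2}v+\frac{8\rho^3}{\kappa v^2}\le8T\Big(\frac{11}{11^2}+\frac8{11^3}\Big)\le T.$$
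- *Path variation.* It is at most $2r(N-1)\le2\rho/\sqrt L\le v$. If $v\ne V$, then $v=1$ and $\rho\le\kappa$. In that case $N=1$ and the comparator does not move.
- *Functional variation.* By Lemma 10 and (3), it is at most
$$9\rho\max\{1,\sqrt{L/d}\}\le\max\Big\{9\rho,\ \frac{27\rho^2}{v\sqrt d}\Big\}\le\max\Big\{\frac9{11},\frac{108}{121}\Big\}\,C\le C.$$

By Lemma 10, the expected regret is at least $Nb/9=\Gamma/99$.

*Part (b).* For large $T$, part (a) gives
$$99\,\mathcal R_T(V,C)\ge\max\big\{\min\{C,\sqrt{\tau V}\},\ \min\{C,\sqrt\tau,\kappa\}\big\}.\tag{4}$$
Let $A=\min\{C,S\}$. Since $Q\le A+\min\{C,\sqrt{\tau V}\}$, it remains to prove a lower bound of order $A$. If $A<18\kappa$, this follows from (4), because $S\le\sqrt\tau$.

Assume now that $A\ge18\kappa$, so that $\kappa$ is finite. Let $\kappa_0$ be the largest power of two not exceeding $\kappa$, and let
$$J=\lfloor A/(18\kappa)\rfloor\ge A/(36\kappa).$$
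For $j=1,\dots,J$, block $j$ has radius $r_j=4^{-j}$ and length $L_j=16^j\kappa_0^2$, so $b=\kappa_0$ in every block. The centers are $p_1=0$ and $p_{j+1}=p_j+w_j$, where $w_j$ is the offset of block $j$. They all have norm at most $1/3$. The comparator is the single point $z=p_{J+1}$.

The parameter $k$ is nondecreasing in $j$, so $c_{j+1}\le c_j/4$. Hence
$$\|z-p_j-w_j\|_\infty\le c_j/3,\qquad\|z-p_j\|\le4r_j/3.$$
By Lemma 10, the expected regret is at least $J\kappa_0/9\ge A/648$.

By the same lemma, the functional variation is at most
$$\sum_{j=1}^J9\kappa\Big(1+\frac{4^j\kappa}{\sqrt d}\Big)\le9\kappa J+\frac{12\kappa^2\,4^J}{\sqrt d}.$$
The first term is at most $A/2\le C/2$. For the second, let $y=\sqrt\tau/\kappa$. Then $\log(1+y)\ge A/\kappa\ge18J\ge18$, so $4^J\le1+y\le y^2/24$. The second term is therefore at most $\tau/(2\sqrt d)=C/2$. ∎

**Remark 11.** The gain from combining the budgets disappears in high dimension. If $d\ge T$, then
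$$\sqrt{\tau(1+V)}\ge\min\{C,\sqrt{T(1+V)}\},\qquad\sqrt{\tau V}\ge\min\{C,V\sqrt T\}.$$
Also $(\kappa TV^2)^{1/3}\le\kappa+V\sqrt T$. Deleting the two terms containing $\tau$ therefore changes $\Gamma_T$ by at most a factor of two. So the smaller of the two single-budget rates is the best dimension-free guarantee.

## 7 Conclusion

We determined the minimax dynamic regret under simultaneous budgets on path variation and functional variation, for strongly convex, exp-concave and convex Lipschitz losses. The horizon-free rates are tight up to absolute constants. The finite-horizon rates are tight up to constants for convex losses, and up to powers of $\log T$ for curved losses. For curved losses, a Strongly Adaptive method with suitable base learners attains them without knowing the budgets.

Our algorithms use the whole loss function, and our hard instances are not smooth. The results therefore do not determine the joint rates for gradient feedback or for smooth losses.

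## References

- C. J. Argue, A. Gupta, G. Guruganesh and Z. Tang. Chasing convex bodies with linear competitive ratio. SODA, 2020.
- D. Baby, H. Hasson and Y. Wang. Dynamic regret for strongly adaptive methods and optimality of online KRR. arXiv:2111.11550, 2021.
- D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. COLT, 2021.
- D. Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. AISTATS, 2022.
- O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. Operations Research, 2015.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
- N. Campolongo and F. Orabona. Temporal variability in implicit online learning. NeurIPS, 2020.
- N. Campolongo and F. Orabona. A closer look at temporal variability in dynamic online learning. arXiv preprint, 2021.
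- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin and S. Zhu. Online optimization with gradual variations. COLT, 2012.
- A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. JMLR, 2014.
- E. Hazan and C. Seshadhri. Adaptive algorithms for online decision problems. ECCC, 2007.
- A. Jadbabaie, A. Rakhlin, S. Shahrampour and K. Sridharan. Online optimization: competing with dynamic comparators. AISTATS, 2015.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
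- Y. Li, W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li and Z. Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Rakhlin and K. Sridharan. Online learning with predictable sequences. COLT, 2013.
- M. Sellke. Chasing convex bodies optimally. SODA, 2020.
- S. Szarek. On the best constants in the Khinchin inequality. Studia Mathematica, 1976.
- R. Vitale. The Steiner point in infinite dimensions. Israel Journal of Mathematics, 1985.
- Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
- Y.-H. Wang, P. Zhao and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
- L. Zhang, S. Lu and Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018a.
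- L. Zhang, T. Yang, R. Jin and Z.-H. Zhou. Dynamic regret of strongly adaptive methods. ICML, 2018b.
- P. Zhao, Y.-J. Zhang, L. Zhang and Z.-H. Zhou. Dynamic regret of convex and smooth functions. NeurIPS, 2020.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Omitted Proofs

**Proof of Lemma 4.** Let $\delta=\sup_{\mathcal D}|W-W'|$ and $\psi=W^*-(W')^*$. The function $\psi$ is Lipschitz, and $|\psi|\le\delta$ everywhere. With $\theta$ uniform on the unit sphere, the divergence theorem gives
$$s(W)-s(W')=\mathbb E\,\nabla\psi(\xi)=\frac d\lambda\,\mathbb E\big[\psi(\lambda\theta)\,\theta\big].$$
For a unit vector $u$, we have $\mathbb E|\langle\theta,u\rangle|\le(\mathbb E\langle\theta,u\rangle^2)^{1/2}=d^{-1/2}$. Hence $\langle s(W)-s(W'),u\rangle\le\sqrt d\,\delta/\lambda$. ∎

**Proof of Lemma 5.** For $\|\xi\|\le\lambda$,
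$$W_{t+1}^*(\xi)=\max_{x,y\in\mathcal D}\Big(\langle\xi,y\rangle-W_t(y)-f_t(y)+\langle\xi,x-y\rangle-\lambda\|x-y\|\Big)=(W_t+f_t)^*(\xi),$$
because the last two terms have a nonpositive sum that vanishes at $x=y$.

Let $Y_t=\nabla(W_t+f_t)^*(\xi)$, which is defined almost surely. Then
$$W_t^*(\xi)\ge\langle\xi,Y_t\rangle-W_t(Y_t)=W_{t+1}^*(\xi)+f_t(Y_t).$$
Put $y_t=\mathbb E\,Y_t=s(W_t+f_t)$. Jensen's inequality and summation over $t$ give
$$\sum_{t=1}^Tf_t(y_t)\le\mathbb E\,W_1^*(\xi)-\mathbb E\,W_{T+1}^*(\xi).$$
Since $\mathbb E\,\xi=0$, we have $-\mathbb E\,W_{T+1}^*(\xi)\le W_{T+1}(z_T)$. Unrolling the recursion along the comparators gives
$$W_{T+1}(z_T)\le W_1(z_1)+\sum_{t=1}^Tf_t(z_t)+\lambda V_T.$$

It remains to compare $x_t$ with $y_t$. We have $f_t(x_t)-f_t(y_t)\le\|x_t-y_t\|$. This is at most $2$ for $t=1$. For $t\ge2$, Lemma 4 bounds it by $\frac{\sqrt d}\lambda\sup_{\mathcal D}|f_t-f_{t-1}|$. Adding these estimates proves the regret bound.

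Finally, $\mathbb E\,\xi=0$ gives
$$\mathbb E\,W_1^*(\xi)=\mathbb E\max_{x\in\mathcal D}\big(\langle\xi,x-p\rangle-W_1(x)\big)\le\max_{x\in\mathcal D}\big(\lambda\|x-p\|-W_1(x)\big).$$
The right side is at most $\lambda r$ in the first case and $\lambda^2/(4a)$ in the second. ∎

**Proof of Lemma 10.**

*Part 1.* The function $g_t$ is convex and $1$-Lipschitz, with values in $[-2,2]$ on $\mathbb B$. This covers the convex class. The function $\frac1{32}\|x-p\|^2$ is $\frac1{16}$-strongly convex and $\frac18$-Lipschitz on $\mathbb B$, which covers the strongly convex class.

In the exp-concave case, $f_t=\phi\circ g_t$ with $\phi(u)=u/2+u^2/32$. On $[-2,2]$ we have $0\le\phi'\le1$ and $\phi''=\frac1{16}\ge\frac1{16}(\phi')^2$. So $f_t$ is convex and $1$-Lipschitz. Moreover, $e^{-\phi/16}$ is concave and nonincreasing, so its composition with the convex function $g_t$ is concave. These arguments also apply when $c=0$.

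*Part 2.* We have $f_t(x_t)\ge\frac12\sigma_t(x_t-p)_{i_t}$, and $\sigma_t$ is independent of $(x_t,p)$.

*Part 3.* Since $\|z-p\|_\infty\le4c/3$, the first term attains the maximum in $g_t(z)$. For every outcome, therefore,
$$\sum_tg_t(z)=\sum_{i\le k}\Sigma_i\,(z-p)_i\le-\frac{2c}3\sum_{i\le k}|\Sigma_i|.$$
Each $\Sigma_i$ is a sum of $L/k$ independent signs, so $\mathbb E|\Sigma_i|\ge\sqrt{L/(2k)}$ by Khinchin's inequality (Szarek, 1976). Since $c\sqrt{kL}=b$,
$$\mathbb E\sum_t\tfrac12g_t(z)\le-\frac b{3\sqrt2}\le-\frac{2b}9.$$

In the strongly convex case $b\le1$, so $\sum_tq_t(z)\le\frac{16}9b^2\le\frac{16}9b$. In the exp-concave case, $b\le\sqrt L\le L$ and $b\le d\le2d_0$, so $b\le2k$. Hence
$$\sum_tq_t(z)\le\frac{16}9Lc^2=\frac{16\,b^2}{9k}\le\frac{32}9b.$$
In every case $\frac1{32}\sum_tq_t(z)\le b/9$, and the expected total loss is at most $-b/9$.

*Part 4.* For all $x$,
$$\|x-p\|_\infty-4c\le g_t(x)\le\|x-p\|_\infty.$$
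Consecutive losses within the block therefore differ by at most $4c$. At the transition, $g_t$ changes by at most $4c+\|w\|_\infty=5c$. The term $\frac1{32}\|x-p\|^2$, when present, changes by at most $r/8\le cL/8$. The total is at most
$$4c(L-1)+5c+\frac{cL}8\le6cL=6b\sqrt{L/k}.$$
Finally, $L/k=\max\{1,L/d_0\}\le2\max\{1,L/d\}$ and $6\sqrt2\le9$. ∎
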